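# The Sensitivity of PrivateMail: Tight Bounds for Every Iteration of Supervised Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The PrivateMail mechanism of Vepakomma, Balla and Raskar adds Gaussian noise to the first iterate of a supervised manifold learning query. For $n$ records embedded in $k$ dimensions from a standard Gaussian initialization, its sensitivity bound has order $n\sqrt k$. We show that the true order is $\sqrt k$. We then determine the sensitivity of every iterate, from every initialization, up to factors that depend only on the bandwidth $\sigma$ and the regularization weight $\alpha$. There is a sharp threshold at $\alpha=e^{-2/\sigma^2}$. Below it the sensitivity decays geometrically to a floor, at it the sensitivity grows linearly and then saturates, and above it the sensitivity grows exponentially at a rate that we find exactly. We also show that, for high-dimensional features, smooth sensitivity can improve the first iterate by at most a factor independent of $n$ and $k$.

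## 1 Introduction

A client who searches a remote image database must describe its target to the server. PrivateMail (Vepakomma, Balla and Raskar 2022; VBR below) builds this description from a supervised manifold learning query (SMLQ) and protects it with differential privacy. The noise is proportional to a bound on the global sensitivity of the query, so any slack in the bound becomes unnecessary noise.

The main theorem of VBR, their Theorem 2, states that the first iterate $f$, started from a matrix $Q$, satisfies
$$\Delta_2^{(f)}\le \tfrac12 M\sqrt{n+1}\,\|Q\|_F. \tag{1}$$
Here $M$ is explicit and tends to a positive constant as $n\to\infty$. We replace (1) by matching upper and lower bounds that cover all iterations.

### 1.1 Motivation

**1.** For Gaussian $Q$, the right side of (1) is linear in $n$. Adding public anchor images therefore increases the noise on every embedded point.

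**2.** Bound (1) covers one iteration. PrivateMail runs the later iterations on a graph rebuilt from the noisy output. The cost of releasing a later iterate computed on the true graph was not determined.

## 2 Contributions

**1.** Our main result, Theorem 3, gives the sensitivity of the $t$-th iterate up to constant factors, simultaneously for all $t$, all $n\ge6$ and all $Q$.

**2.** For the first iterate, Theorem 2 gives explicit bounds. For Gaussian $Q$ they improve (1) by a factor of order $n$, which is the largest possible. When every row is protected, they also give the exact leading constant.

**3.** VBR propose smooth sensitivity as a route to further improvement. Theorem 4 limits this gain to a constant factor.

## 3 Related work

**Private manifold learning:** To our knowledge, (1) is the only earlier sensitivity bound for the SMLQ. Its objective comes from Vural and Guillemot (2017). Do and Alabi (2026) characterize the sensitivity of a Gaussian-weighted mean at a public query point. In the SMLQ the query points are themselves private, the weights are signed, and the map is iterated.

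**Private power methods and diffusions:** Hardt and Price (2014) calibrate each step of the power method to the largest entry of the iterate. The closest bound to ours is that of Nicolas et al. (2024): $\|EQ\|_F$ is at most the largest row norm of $Q$ when the rows of a symmetric perturbation $E$ satisfy $\sum_i\|E_i\|_1^2\le1$. The idea of using row norms comes from these works. Together with our Lemma 1, it already gives the right order for one iterate in the worst row. It does not give the row-by-row bounds, the leading constant, the lower bounds or Theorem 3. Epasto et al. (2022) and Wei, Chien and Li (2024) study diffusions under the change of one edge, whereas one record here changes $n$ edges.

**Ergodicity coefficients:** We use the coefficient of Dobrushin (1956), whose extension to signed matrices is surveyed by Ipsen and Selee (2011). We also use the contraction ratio of Hopf (1963), the telescoping argument of Markov chain perturbation theory (Mitrophanov 2005), and path comparisons in the manner of Diaconis and Stroock (1991). Linderman and Steinerberger (2019) apply diameter contraction to t-SNE. We prove the forms that we need.

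## 4 Approach

The SMLQ multiplies $Q$ by powers of a matrix $A$. We first find the largest rate at which $A$ can spread the embedded points. We then treat the row of the changed record separately from the other $n$ rows. The difficulty is to show that the small changes in those rows do not accumulate over many iterations. We use the geometry of the unit ball: two records that are nearly antipodal to a third are close to each other. The lower bounds come from datasets on which the iteration can be solved explicitly.

| Notation | Description |
|---|---|
| $N=n+1$ | Number of rows |
| $d,\ k$ | Feature and embedding dimensions |
| $\{0,\dots,c\}$ | Label set |
| $\sigma>0,\ \alpha>0$ | Bandwidth and regularization weight |
| $\kappa=e^{-2/\sigma^2},\ \nu=e^{-c^2/(2\sigma^2)}$ | Smallest feature and label weights |
| $h=\alpha-\kappa$ | Signed distance to the threshold |
| $g=\frac{1+\alpha}{2\kappa},\ \gamma=\frac\alpha2\left(\frac1\kappa-\nu\right)$ | One-step constants |
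| $a=\frac{\kappa+\alpha}{2\kappa},\ \rho=\frac{1+\alpha}{1+\kappa},\ \lambda=a+\frac{h}{2(n-1+\kappa)}$ | Rates |
| $Z_i,\ \lVert Z\rVert_\infty$ | Row $i$ of $Z$, and the largest Euclidean row norm |

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $\sigma$.

## 5 Moving from one iteration to many

### 5.1 Preliminaries for the SMLQ

A dataset consists of $N$ records $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{0,\dots,c\}$. Using the kernel convention of the sensitivity proof in VBR, put
$$W_{ij}=e^{-\|x_i-x_j\|^2/(2\sigma^2)}\in[\kappa,1],\qquad V_{ij}=e^{-(y_i-y_j)^2/(2\sigma^2)}\in[\nu,1].$$
Let $L_X$ and $L_Y$ be the corresponding graph Laplacians. Their diagonal entries are $D_i=\sum_{j\ne i}W_{ij}\in[n\kappa,n]$ and $\ell_i=\sum_{j\ne i}V_{ij}$. With $D=\operatorname{diag}(D_i)$, the $t$-th iterate is
$$Z^{(t)}=A^tQ,\qquad A=I+\tfrac12D^{-1}(\alpha L_Y-L_X),\qquad Q\in\mathbb R^{N\times k}.$$
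Writing $C_{ij}=W_{ij}-\alpha V_{ij}$, we have
$$(AZ)_i=Z_i+\frac1{2D_i}\sum_{j\ne i}C_{ij}(Z_j-Z_i), \tag{2}$$
$$A_{ii}=\frac12+\frac{\alpha\ell_i}{2D_i}\in[a-\gamma,a],\qquad A_{ij}=\frac{C_{ij}}{2D_i}\in\Big[-\frac{\alpha}{2n\kappa},\frac1{2n\kappa}\Big]\quad(i\neq j). \tag{3}$$
The last interval contains zero and has length $g/n$.

We have $A\mathbf 1=\mathbf 1$. The matrix $2DA=(2D-L_X)+\alpha L_Y$ is positive semidefinite, since $2D-L_X$ is diagonally dominant, as VBR observe. Thus $A$ is self-adjoint with nonnegative eigenvalues for the inner product $\langle Y,Z\rangle_D=\sum_iD_i\langle Y_i,Z_i\rangle$. Also $A^\top=DAD^{-1}$, and the probability vector $\pi_i=D_i/\sum_jD_j$ satisfies $\pi^\top A=\pi^\top$.

### 5.2 Contraction and expansion

The ergodicity coefficient of $A$ is
$$\tau=1-\min_{i\ne j}\sum_l\min(A_{il},A_{jl}).$$
The positive and negative parts of $A_i-A_j$ have equal mass, which is at most $\tau$. Multiplication by $A$ therefore scales the diameter of the rows of any matrix by at most $\tau$. Hence every eigenvalue with a nonconstant eigenvector is at most $\tau$, and
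$$\|(A^t-\mathbf 1\pi^\top)Z\|_\infty\le2\tau^t\|Z\|_\infty,\qquad \|A^tZ\|_\infty\le3\max(1,\tau)^t\|Z\|_\infty. \tag{4}$$

**Theorem 1.** *If $\alpha\le\kappa$, then $A$ is stochastic and $\tau\le\rho$. If $\alpha\ge\kappa$ and $n\ge5$, then*
$$\tau\le\min\Big\{\lambda,\ 1+\frac{hN}{2\min_iD_i}\Big\}.$$

*Proof sketch.* In the first case, $A$ dominates a multiple of a positive stochastic matrix. In the second, $\tau$ is controlled by the degrees of two records, and a nearly minimal degree forces every other degree to be nearly maximal. The full proof is in Appendix A. ∎

## 6 Privatization of every iterate

### 6.1 Preliminaries

Two datasets are neighbors if they differ in one row. The initialization $Q$ is independent of the data and may be public.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(X)\in S]\le e^\epsilon\Pr[\mathcal M(X')\in S]+\delta$ for all neighbors $X,X'$ and all events $S$.

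**Definition 2 (Sensitivity).** Let $\Delta_t(s)$ be the supremum of $\|A^tQ-A'^{\,t}Q\|_F$, where $A$ and $A'$ come from datasets differing only in row $s$. Put $\Delta_t=\max_s\Delta_t(s)$.

**Relation to the definition of VBR.** They use unit-norm records and model removal by putting the *blank* record $(0,0)$ in the last row. Thus $\Delta_2^{(f)}\le\Delta_1(N)$. Each of our lower bounds compares a unit-norm dataset either with a copy having one blank row or with a unit-norm neighbor. In the second case we can pass through the blanked dataset by the triangle inequality. Our lower bounds therefore also hold for their notion of removal, in the row concerned, with a loss of at most a factor of 2.

**Gaussian mechanism.** For $\epsilon,\delta\in(0,1)$, adding independent Gaussian noise with standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ to a query of sensitivity at most $\Delta$ is $(\epsilon,\delta)$-differentially private (Dwork and Roth 2014, Theorem A.1). For fixed $(\epsilon,\delta)$, the least admissible standard deviation is proportional to the true sensitivity (Balle and Wang 2018). Sensitivity lower bounds are thus also lower bounds on isotropic Gaussian noise.

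**Statistics of the initialization.** Since $A\mathbf 1=\mathbf 1$, subtracting the mean row from $Q$ does not change any sensitivity. From now on the rows $q_i$ of $Q$ sum to zero. Define
$$R=\max_i\|q_i\|,\qquad \mu=\frac1n\max_{w\in[-1,1]^N}\|w^\top Q\|,\qquad \xi=\max_{S\ne\emptyset}\frac{\|\sum_{i\in S}q_i\|}{\sqrt{|S|}}.$$
Clearly $R\le\xi$ and $\mu\le\sqrt N\|Q\|_{\rm op}/n$. Random signs show that $\|Q\|_F\le n\mu$. The maximum defining $\mu$ is attained at a sign vector, so some set $S$ satisfies
$$\Big\|\sum_{i\in S}q_i\Big\|=\Big\|\sum_{i\notin S}q_i\Big\|=\frac{n\mu}2. \tag{5}$$

### 6.2 Derivation of the first-iterate sensitivity

**Theorem 2 (First iterate).** *For all $n\ge1$, all $Q$ and every row $s$,*
$$\gamma\|q_s\|\ \le\ \Delta_1(s)\ \le\ \sqrt{\gamma^2+\frac{g^2}{n}}\;\|q_s\|+\frac g\kappa\Big(\mu+\frac{\|Q\|_F}{n}\Big).$$
*Moreover, $\Delta_1(s)\asymp\|q_s\|+\mu$ and $\Delta_2^{(f)}\asymp\|q_N\|+\mu$.*

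*Proof sketch.* Only the $(s,s)$ entry of $A$ can change by a constant. The rest of row $s$, column $s$ and the diagonal change by $O(1/n)$, and all other entries change by $O(1/n^2)$. Appendix B bounds these parts separately and gives the matching datasets. ∎

**Corollary 1.** *Let $Q$ have independent $\mathcal N(0,\sigma_q^2)$ entries before centering. Then $\mathbb E\,\Delta_2^{(f)}\asymp\sigma_q\sqrt k$. Also, $\Delta_1/(\gamma R)\to1$ in probability as $n\to\infty$, for any $k=k(n)$.*

*Proof.* We have $\mathbb E\|Q\|_{\rm op}\le\sigma_q(\sqrt N+\sqrt k)$ (Davidson and Szarek 2001), and centering does not increase this norm. Hence $\mathbb E\mu\lesssim\sigma_q(1+\sqrt{k/n})$, while $\mathbb E\|q_N\|\asymp\sigma_q\sqrt k$. This proves the first claim.

Next, $R$ is at least $\|Q\|_F/\sqrt N$ and at least the largest entry of the first column. So $R\gtrsim\sigma_q\sqrt{k+\log n}$ with probability tending to one. Thus $\mu/R\to0$, and Theorem 2 gives the second claim. ∎

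In comparison, (1) has order $\sigma_qn\sqrt k$. Theorem 2 gives the following protocol, which protects every row.

> **Recalibrated PrivateMail**
>
> 1. **Initialization:** Draw $Q$ independently of the data and center it.
> 2. **Sensitivity:** Compute $\Delta=\sqrt{\gamma^2+g^2/n}\,R+\frac{g}{\kappa n}\big(\sqrt N\|Q\|_{\rm op}+\|Q\|_F\big)$.
> 3. **Release:** Output $AQ$ plus independent $\mathcal N\big(0,\,2\ln(1.25/\delta)\Delta^2/\epsilon^2\big)$ entries.

### 6.3 Derivation of the sensitivity of all iterates

**Theorem 3 (Tight SMLQ sensitivity).** *For all $n\ge6$, $t\ge1$, $d,k\ge1$, $c\ge0$ and all $Q$,*
$$\Delta_t\ \asymp\ \begin{cases}a^tR+\rho^t\mu+R/\sqrt n&\text{if }\alpha<\kappa,\\[3pt] R+\min(1,t/n)\,\xi&\text{if }\alpha=\kappa,\\[3pt] \lambda^tR&\text{if }\alpha>\kappa.\end{cases}$$
*The implied constants depend only on $\alpha$ and $\sigma$. In the first case $a<\rho<1$, and in the last case $\lambda>a>1$.*

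*Proof sketch.* Below the threshold, the three terms come from the changed record's starting point, the cluster that it joins, and its effect on the common limit of all rows. At the threshold, two antipodal clusters do not interact until one record connects them. Above the threshold, an isolated record is repelled at rate $\lambda$. If many records are strongly repelled, they must be close to one another, which lowers the rate enough to offset their number. Appendices C and D prove the upper and lower bounds. ∎

The default parameters of VBR all satisfy $\alpha<\kappa$. In that regime, any iterate on the true graph can be released with at most a constant multiple of the noise needed for the first. Inequality (10) gives explicit constants.

### 6.4 Smooth sensitivity

The local sensitivity at a dataset is the largest change in the query over its neighbors. Smooth sensitivity is at least local sensitivity (Nissim, Raskhodnikova and Smith 2007).

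**Theorem 4.** *Suppose $d\sigma^2\ge2$, and put $\gamma_0=\frac{\alpha}{2(c+1)}\big(e^{3/(4\sigma^2)}-e^{1/(2\sigma^2)}\big)$. At every dataset of unit-norm records, the local sensitivity of the first iterate is at least $(\gamma_0R-g\mu)/2$. For Gaussian $Q$, this is $(\gamma_0/(2\gamma)-o(1))\Delta_1$ in probability.*

*Proof.* Choose $s$ with $\|q_s\|=R$, and put $\beta=\sigma^{-2}$. A blank in row $s$ has degree $ne^{-\beta/2}$.

For a uniform unit vector $x$, the even moments of $\langle x,x_j\rangle$ are at most those of $\mathcal N(0,1/d)$. The expected weight between $x$ and $x_j$ is therefore at most $e^{-\beta+\beta^2/(2d)}\le e^{-3\beta/4}$. So some unit vector placed in row $s$ has degree at most $ne^{-3\beta/4}$. Give it the label that maximizes $\ell_s$. This label degree is at least $n/(c+1)$ and at least that of the blank.

By (3), the two choices give values of $A_{ss}$ that differ by at least $\gamma_0$. Their outputs thus differ in row $s$ by at least $\gamma_0R-g\mu$. One of them is at least half this far from the original output. The last claim follows from Corollary 1 and its proof. ∎

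## 7 Numerical comparison

We evaluate the bounds at the CIFAR-100 parameters of VBR: $\sigma=6$, $\alpha=0.6$, $k=2$ and $c=99$. Then $M\approx0.805$. In units of $\sigma_q$, we substitute the nominal Gaussian values $R=\sqrt{2\ln n}$, $\|Q\|_F=\sqrt{2n}$ and $\|Q\|_{\rm op}=\sqrt n$. The table evaluates formulas and is not a retrieval experiment.

| $n$ | Bound (1) | Our upper bound on $\Delta_1$ | Our lower bound on $\Delta_1$ |
|---|---|---|---|
| $10^3$ | 570 | 2.1 | 1.2 |
| $10^4$ | 5,700 | 2.3 | 1.4 |
| $10^5$ | 57,000 | 2.4 | 1.5 |

## 8 Conclusion

We determined how the global sensitivity of the SMLQ depends on the sample size, the initialization and the number of iterations. The constants in Theorem 3 are not uniform as $\alpha\to\kappa$ or $\sigma\to0$, and those limits remain open. We make no claim about retrieval accuracy. Even optimally calibrated Gaussian noise for the first iterate is on the scale of the embedded points, and below the threshold the embedding contracts along with its sensitivity.

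## References

- Balle, B., and Wang, Y.-X. 2018. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*.
- Davidson, K., and Szarek, S. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Diaconis, P., and Stroock, D. 1991. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.
- Do, T., and Alabi, D. 2026. Diffusion sensitivity geometry and strong duality for optimal privacy-utility tradeoffs. arXiv:2610.28991.
- Dobrushin, R. 1956. Central limit theorem for nonstationary Markov chains I. *Theory Probab. Appl.* 1.
- Dwork, C., and Roth, A. 2014. *The Algorithmic Foundations of Differential Privacy*.
- Epasto, A., Mirrokni, V., Perozzi, B., Tsitsulin, A., and Zhong, P. 2022. Differentially private graph learning via sensitivity-bounded personalized PageRank. arXiv:2207.06944.
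- Hardt, M., and Price, E. 2014. The noisy power method: A meta algorithm with applications. arXiv:1311.2495.
- Hopf, E. 1963. An inequality for positive linear integral operators. *J. Math. Mech.* 12.
- Ipsen, I., and Selee, T. 2011. Ergodicity coefficients defined by vector norms. *SIAM J. Matrix Anal. Appl.* 32.
- Linderman, G., and Steinerberger, S. 2019. Clustering with t-SNE, provably. arXiv:1706.02582.
- Mitrophanov, A. 2005. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab.* 42.
- Nicolas, J., Sabater, C., Maouche, M., Ben Mokhtar, S., and Coates, M. 2024. Differentially private and decentralized randomized power method. arXiv:2411.01931.
- Nissim, K., Raskhodnikova, S., and Smith, A. 2007. Smooth sensitivity and sampling in private data analysis. *STOC*.
- Vepakomma, P., Balla, J., and Raskar, R. 2022. PrivateMail: Supervised manifold learning of deep features with privacy for image retrieval. *AAAI*. arXiv:2102.10802.
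- Vural, E., and Guillemot, C. 2017. A study of the classification of low-dimensional data with supervised manifold learning. *JMLR* 18.
- Wei, R., Chien, E., and Li, P. 2024. Differentially private graph diffusion with applications in personalized PageRanks. arXiv:2407.00077.

## Appendix A. Growth rate derivation

This appendix proves Theorem 1.

**Case 1: $\alpha\le\kappa$.** Let $P$ be the row normalization of $W$, including its unit diagonal. For two rows $p,p'$ of $P$, the ratios $p_l/p'_l$ vary over $l$ by a factor of at most $\kappa^{-2}$. So if a set $G$ has $p'(G)=\theta$, then
$$p(G)-p'(G)\le\frac{\theta}{\theta+\kappa^2(1-\theta)}-\theta\le\frac{1-\kappa}{1+\kappa},$$
with the maximum at $\theta=\kappa/(1+\kappa)$. Hence $\sum_l\min(p_l,p_l')\ge2\kappa/(1+\kappa)$.

Since $C_{ij}\ge(1-\alpha/\kappa)W_{ij}=2(1-a)W_{ij}$ and $A_{ii}\ge\frac12\ge1-a$, we have $A\ge(1-a)P\ge0$ entrywise. Therefore $\tau\le1-2\kappa(1-a)/(1+\kappa)=\rho$.

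**Case 2: $\alpha\ge\kappa$.** Take $i\ne j$ with $D_i\le D_j$. For $l\ne i$ we have $\min(A_{il},A_{jl})\ge-h/(2D_i)$. For $l=i$ the minimum is at least $-h/(2D_j)$. Thus
$$1-\sum_l\min(A_{il},A_{jl})\le1+\frac h2\Big(\frac n{D_i}+\frac1{D_j}\Big),$$
which gives the bound involving the minimum degree.

Put $D_*=n-1+\kappa$, so that $\lambda=1+\frac h2(\frac1\kappa+\frac1{D_*})$. Write $D_i=\kappa(n+w)$ with $w\ge0$. Since $\frac1\kappa-\frac n{D_i}=\frac w{D_i}$, it remains to prove
$$D_i(D_*-D_j)\le wD_jD_*. \tag{6}$$

For $l\ne i$ let $v_l=(x_i+x_l)/(\sqrt2\sigma)$. The parallelogram law gives $\|x_i-x_l\|^2\le4-\|x_i+x_l\|^2$, so
$$W_{il}\ge\kappa(1+\|v_l\|^2),\qquad W_{jl}=e^{-\|v_j-v_l\|^2}. \tag{7}$$
Hence $\sum_{l\ne i}\|v_l\|^2\le w$. The sum of squared distances over all pairs of these $n$ vectors is then at most $nw$. With $x=nw/(n-1)$, Jensen's inequality gives $D_j\ge\kappa+(n-1)e^{-x}$. Therefore
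$$D_*-D_j\le(n-1)(1-e^{-x})\le\frac{nw}{1+x/2}. \tag{8}$$

Let $b=1-\kappa$, so $D_*=n-b$. If $nw\ge2b$, then $D_*(1+x/2)\ge D_*+nw/2\ge n$. Thus $D_*-D_j\le wD_*$, and (6) follows from $D_i\le D_j$.

If $nw<2b$, then (8) gives $D_j\ge n-3b$. For $n\ge5$,
$$D_jD_*\ge n^2-4nb\ge n^2-n^2b+2b\ge nD_i.$$
Together with $D_*-D_j\le nw$, this proves (6). ∎

## Appendix B. First-iterate sensitivity derivation

**Lemma 1.** *Let $E=A-A'$ for datasets differing in row $s$. For distinct $i,j\ne s$,*
$$|E_{ss}|\le\gamma,\qquad |E_{si}|,|E_{is}|\le\frac gn,\qquad |E_{ii}|\le\frac g{\kappa n},\qquad |E_{ij}|\le\frac{g(1-\kappa)}{\kappa n^2}.$$

*Proof.* The bounds on row and column $s$ follow from (3). For $i\ne s$ we have $|D_i-D_i'|\le1-\kappa$ and $|\ell_i-\ell_i'|\le1$. Hence
$$|E_{ii}|\le\frac\alpha2\Big(\frac1{n\kappa}+\frac{n(1-\kappa)}{n^2\kappa^2}\Big)=\frac{\alpha}{2n\kappa^2}\le\frac g{\kappa n}.$$
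The last bound follows from $E_{ij}=A_{ij}(1-D_i/D_i')$. ∎

*Proof of Theorem 2.* Split $E$ into column $s$, the rest of row $s$, the rest of the diagonal, and the remaining entries. By Lemma 1 and the definition of $\mu$, their products with $Q$ have Frobenius norms at most
$$\sqrt{\gamma^2+g^2/n}\,\|q_s\|,\qquad g\mu,\qquad \frac{g\|Q\|_F}{\kappa n},\qquad \frac{g(1-\kappa)\mu}{\kappa\sqrt n}.$$
Adding these proves the upper bound.

For the first lower bound, fix a unit vector $e$ and set every record other than $s$ to $(e,0)$. If record $s$ has feature weight $w$ and label weight $v$ to these records, (2) gives
$$(AQ)_s=q_s-\frac N{2n}\Big(1-\frac{\alpha v}w\Big)q_s.$$
The choices $(-e,0)$ and $(e,c)$ give $v/w=1/\kappa$ and $v/w=\nu$. So $\Delta_1(s)\ge\gamma\|q_s\|$.

For the second, take $S$ as in (5) with $s\notin S$, and put $z=\sum_{i\in S}q_i$. Set all labels to zero. Place $S$ at $e$ and the remaining records other than $s$ at $-e$. Compare $x_s=e$ with $x_s=-e$. Off the diagonal, row $s$ of $E$ equals
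$$b_1=\frac{1-\alpha}{2D_s}-\frac{\kappa-\alpha}{2D_s'}\ \text{ on }S,\qquad b_2=\frac{\kappa-\alpha}{2D_s}-\frac{1-\alpha}{2D_s'}\ \text{ elsewhere}.$$
Here $b_1-b_2\ge(1-\kappa)/n$ and $|b_2|\le g/n$. Since $(EQ)_s=(b_1-b_2)z+(E_{ss}-b_2)q_s$,
$$\Delta_1(s)\ge\tfrac12(1-\kappa)\mu-(\gamma+g)\|q_s\|.$$
Because $\frac\alpha2(\frac1\kappa-1)\le\gamma\le g$, the two lower bounds combine to give $\Delta_1(s)\gtrsim\|q_s\|+\mu$. The claim for $\Delta_2^{(f)}$ follows as explained in Section 6.1. ∎

## Appendix C. Upper bounds for all iterates

Fix neighbors differing in row $s$.

### C.1 The case $\alpha<\kappa$

Let $Y^{(r)}=(A^r-\mathbf 1\pi^\top)Q$. Then $Y^{(r+1)}=AY^{(r)}$, and $\|Y^{(r)}\|_\infty\le2\rho^rR$ by (4). Since $E\mathbf 1=0$,
$$A^tQ-A'^{\,t}Q=\sum_{r<t}A'^{\,t-1-r}EY^{(r)}.$$
By Lemma 1, row $s$ of $E$ has $\ell_1$ norm at most $2g$, and every other row has $\ell_1$ norm at most $2g/(\kappa n)$. For $i\ne s$, stochasticity and (3) give $(A'^{\,m+1})_{is}\le a(A'^{\,m})_{is}+g/n$. Hence $(A'^{\,m})_{is}\le g/(n(1-a))$ for all $m$. Summing over $r$,
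$$\|(A^tQ-A'^{\,t}Q)_i\|\le\frac{KR}n\quad(i\ne s),\qquad K=\frac{4g}{1-\rho}\Big(\frac g{1-a}+\frac1\kappa\Big). \tag{9}$$
Letting $t\to\infty$ also gives $\|(\pi-\pi')^\top Q\|\le KR/n$.

To treat row $s$, note that for any $w\in\mathbb R^N$,
$$(A^r-\mathbf 1\pi^\top)^\top w=D(A^r-\mathbf 1\pi^\top)D^{-1}w.$$
By (4), the entries of this vector are at most $2\rho^r\|w\|_\infty/\kappa$ in absolute value. Therefore $\|w^\top Y^{(r)}\|\le2\rho^r\|w\|_\infty n\mu/\kappa$. Taking $w$ to be the off-diagonal part of $A_s$ gives
$$\|Y^{(r+1)}_s\|\le a\|Y^{(r)}_s\|+\frac{2g}\kappa\rho^r\mu.$$
We have $\|Y_s^{(0)}\|\le2R$ and $\rho-a=(\kappa-\alpha)(\frac1{2\kappa}-\frac1{1+\kappa})>0$. Solving this recursion for both datasets, and using (9) and its limit, yields
$$\Delta_t\le4a^tR+\frac{4g}{\kappa}\cdot\frac{\rho^t-a^t}{\rho-a}\,\mu+\frac{K\sqrt N}{n}R. \tag{10}$$

### C.2 Two tools for the remaining cases

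Put $u=\kappa(1-\kappa)/8$. Call records $i$ and $j$ *opposite* if $W_{ij}<\kappa+u$. No record is opposite to itself.

**Lemma 2.** *Two records opposite to a common record are not opposite to each other.*

*Proof.* If $j$ and $l$ are opposite to $i$, then (7) gives $\|v_j\|^2,\|v_l\|^2<(1-\kappa)/8$. Hence $W_{jl}\ge1-\|v_j-v_l\|^2>(1+\kappa)/2\ge\kappa+u$. ∎

The second tool is a comparison with the dataset from which record $s$ is deleted. Let $B$ be its $n\times n$ SMLQ matrix, which is the same for both neighbors. Write $Z_{-s}$ for $Z$ without row $s$. By (2), $(AZ)_{-s}=BZ_{-s}+F(Z)$, where
$$F(Z)_i=\frac{C_{is}}{2D_i}(Z_s-Z_i)-\frac{W_{is}}{D_i}\big((B-I)Z_{-s}\big)_i. \tag{11}$$
Iterating this identity and comparing both outputs with $B^tQ_{-s}$ gives
$$\Delta_t\le2\sup\Big(\|Z_s^{(t)}\|+\sum_{r<t}\big\|B^{t-1-r}F(Z^{(r)})\big\|_F\Big), \tag{12}$$
where the supremum is over datasets and rows $s$.

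### C.3 The case $\alpha>\kappa$

**Lemma 3.** *If $\alpha>\kappa$ and $n\ge5$, then for every matrix $Y$ and all $t\ge0$,*
$$\|A^tY\|_F\lesssim\lambda^t\Big(1+\sqrt{\frac n{t+1}}\Big)\|Y\|_\infty.$$

*Proof.* Normalize so that $\|Y\|_\infty=1$, and let $Z=A^tY$. For bounded $n$ the claim follows from (4), so we may assume that $n$ is large in terms of $\sigma$.

Let $H$ be the set of records opposite to more than $N/2$ records. Any two members of $H$ have a common opposite, so by Lemma 2 they are not opposite. Therefore
$$D_i\ge n\kappa+u(|H|-1)\quad(i\in H),\qquad D_i\ge n\kappa+u(n-1)/2\quad(i\notin H). \tag{13}$$

*Rows in $H$.* By (13), $\min_iD_i\ge N\kappa+u|H|/2-2$. If $|H|\ge8/u$, it follows that $N/\min_iD_i\le1/\kappa-u|H|/(4n)$. Theorem 1 then gives
$$\max(1,\tau)\le a-\frac{hu|H|}{8n}\le\lambda\exp\Big(-\frac{hu|H|}{8an}\Big).$$
If $|H|<8/u$, we use $\tau\le\lambda$. In both cases, (4), the bound $|H|\le N$ and the boundedness of $xe^{-x}$ on $[0,\infty)$ yield
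$$\sum_{i\in H}\|Z_i\|^2\le9|H|\max(1,\tau)^{2t}\lesssim\lambda^{2t}\Big(1+\frac n{t+1}\Big). \tag{14}$$

*All rows.* Put $b=1+h/(2(\kappa+u/4))$, so that $1<b<a$. For large $n$ and $i\notin H$, (13) gives $D_i\ge N(\kappa+u/4)$, that is, $(b-1)D_i\ge hN/2$. Since $-C_{ij}\le h$ and $\sum_{i<j}\|Z_i-Z_j\|^2\le N\|Z\|_F^2$,
$$\langle Z,(A-bI)Z\rangle_D=(1-b)\|Z\|_D^2-\frac12\sum_{i<j}C_{ij}\|Z_i-Z_j\|^2\le\frac{hN}2\sum_{i\in H}\|Z_i\|^2.$$
Let $\bar b=(a+b)/2$. Every $x\ge0$ satisfies $(\bar b-b)x^{2t}\le(x-b)x^{2t}+\bar b^{2t+1}$. Applying this to the eigenvalues of $A$ gives
$$(\bar b-b)\|Z\|_D^2\le\frac{hN}2\sum_{i\in H}\|Z_i\|^2+\bar b^{2t+1}\|Y\|_D^2.$$
Thus $\|Z\|_F^2\lesssim\sum_{i\in H}\|Z_i\|^2+n\bar b^{2t}$. The lemma follows from (14), because $(\bar b/\lambda)^{2t}\le(\bar b/a)^{2t}\lesssim1/(t+1)$. ∎

For $t\ge n$, Lemma 3 applied to both neighbors gives $\Delta_t\lesssim\lambda^tR$.

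For $t<n$, equations (3), (4) and (11) give $\|Z_s^{(t)}\|\le3\lambda^tR$ and $\|F(Z^{(r)})\|_\infty\lesssim\lambda^rR/n$. Lemma 3 applies to $B$ since $n-1\ge5$. The rate for $B$ is $\lambda+O(n^{-2})$, whose first $n$ powers are within a constant factor of those of $\lambda$. By (12),
$$\Delta_t\lesssim\lambda^tR\Big(1+\frac1n\sum_{m<t}\Big(1+\sqrt{\frac n{m+1}}\Big)\Big)\lesssim\lambda^tR.$$

### C.4 The case $\alpha=\kappa$

Now $A$ is stochastic with spectrum in $[0,1]$. Also $0\le C_{ij}\le1$, and $C_{ij}\ge u$ unless $i$ and $j$ are opposite. Define
$$\mathcal E(Z)=\sum_{i<j}C_{ij}\|Z_i-Z_j\|^2=2\langle Z,(I-A)Z\rangle_D.$$
For a set $S$, let $m_S(Z)$ be the mean of the rows in $S$, and put
$$\operatorname{Var}_S(Z)=\sum_{i\in S}\|Z_i-m_S(Z)\|^2=\frac1{|S|}\sum_{\{i,j\}\subseteq S}\|Z_i-Z_j\|^2.$$
Empty sets contribute zero throughout.

**Lemma 4.** *There is a set $S$, depending only on the dataset, such that every $Z$ satisfies $|S|\operatorname{Var}_S(Z)\lesssim\mathcal E(Z)$ and $n\operatorname{Var}_{S^c}(Z)\lesssim\mathcal E(Z)$.*

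*Proof.* Put $\mathcal E_i=\sum_lC_{il}\|Z_i-Z_l\|^2$, so that $\sum_i\mathcal E_i=2\mathcal E$.

Suppose first that every record has at most $N/4$ opposites, and take $S=\emptyset$. For any $i,j$, at least $N/2$ indices $l$ are opposite to neither. Averaging $\|Z_i-Z_j\|^2\le2\|Z_i-Z_l\|^2+2\|Z_l-Z_j\|^2$ over these $l$ gives $\|Z_i-Z_j\|^2\le4(\mathcal E_i+\mathcal E_j)/(Nu)$. Summing over pairs proves the claim.

Otherwise, the opposites of some record form a set $G$ with $|G|>N/4$. Let $S$ consist of the records opposite to more than half of $G$. By Lemma 2, neither $G$ nor $S$ contains an opposite pair. So $|G|\operatorname{Var}_G\le\mathcal E/u$ and $|S|\operatorname{Var}_S\le\mathcal E/u$. For $i\notin S$, passing through the members of $G$ that are not opposite to $i$ gives
$$\tfrac12|G|\,\|Z_i-m_G(Z)\|^2\le2\mathcal E_i/u+2\operatorname{Var}_G.$$
Summing over $i\notin S$ gives $\frac12|G|\operatorname{Var}_{S^c}\le12\,\mathcal E/u$. ∎

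**Lemma 5.** *If $\alpha=\kappa$, then $\|Z^{(t)}\|_F\lesssim\xi+R\sqrt{n/(t+1)}$ for all $t\ge0$.*

*Proof.* For any set $G$, stochasticity shows that
$$v=(A^t)^\top\mathbf 1_G=DA^tD^{-1}\mathbf 1_G\quad\text{satisfies}\quad0\le v_i\le1/\kappa,\quad\sum_iv_i=|G|. \tag{15}$$
Writing $v$ as an integral of indicators of its level sets and using Cauchy–Schwarz,
$$\|v^\top Q\|\le\xi\int_0^{1/\kappa}|\{i:v_i>x\}|^{1/2}\,dx\le\xi\sqrt{|G|/\kappa}.$$
Thus $|G|\,\|m_G(Z^{(t)})\|^2\le\xi^2/\kappa$. Take $S$ from Lemma 4, and put $p=|S|$ and $\Phi_t=\|Z^{(t)}\|_F^2$. Then
$$\Phi_t\le2\xi^2/\kappa+\operatorname{Var}_S(Z^{(t)})+\operatorname{Var}_{S^c}(Z^{(t)}). \tag{16}$$
Since $(1-x)x^{2m}\le1/(2m+1)$ on $[0,1]$, the spectral theorem gives
$$\mathcal E(Z^{(t)})\le\frac{2n}{t+1}\,\Phi_{\lfloor t/2\rfloor}. \tag{17}$$
Every row of every iterate has norm at most $R$. Hence $\operatorname{Var}_S\le pR^2$ and $\Phi_{\lfloor t/2\rfloor}\le NR^2$. Lemma 4, (16) and (17) now give, for all $t$,
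$$\Phi_t\lesssim\xi^2+pR^2+\frac{nR^2}{t+1}. \tag{18}$$

This proves the lemma if $p\le n/(t+1)$. Otherwise (18) gives $\Phi_{\lfloor t/2\rfloor}\lesssim\xi^2+pR^2$. Using Lemma 4 for both variances in (16), and then (17), we obtain
$$\Phi_t\lesssim\xi^2+\frac{\mathcal E(Z^{(t)})}p\lesssim\xi^2+\frac{n(\xi^2+pR^2)}{p(t+1)}\lesssim\xi^2+\frac{nR^2}{t+1}.\qquad∎$$

For $t\ge n$, Lemma 5 gives $\Delta_t\lesssim\xi+R$.

For $t<n$ we use (12). We have $\|Z_s^{(t)}\|\le R$. Also $\|B^m\|_{\rm op}\le\kappa^{-1/2}$, because $B$ is nonexpansive in its degree-weighted norm. Put $\chi=\sum_{j\ne s}C_{sj}$ and $\zeta_r=\sqrt\chi\,\|Z_s^{(r)}\|$. Since $\sum_{j\ne s}C_{sj}^2\le\chi$, equation (11) gives
$$\|F(Z^{(r)})\|_F\lesssim\big(\|Z^{(r)}\|_F+\zeta_r\big)/n.$$

If $\chi=0$, every $\zeta_r$ vanishes. Otherwise let $\theta=\chi/(2D_s)\in(0,\frac12]$. By (2) and Cauchy–Schwarz, $\zeta_{r+1}\le(1-\theta)\zeta_r+\theta\|Z^{(r)}\|_F$. Using $\min(t,1/\theta)\le\sqrt{t/\theta}$,
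$$\sum_{r<t}\zeta_r\le\zeta_0\min(t,1/\theta)+\sum_{r<t}\|Z^{(r)}\|_F\le R\sqrt{2nt}+\sum_{r<t}\|Z^{(r)}\|_F.$$
Lemma 5 and (12) give $\Delta_t\lesssim R+(t\xi+R\sqrt{nt})/n\lesssim R+t\xi/n$. This completes the upper bounds in Theorem 3.

## Appendix D. Lower bounds for all iterates

We may assume $Q\ne0$. All labels in this appendix are zero. Fix a unit vector $e$, and let $X_S$ be the dataset with the records of $S$ at $e$ and all others at $-e$.

For $1\le p=|S|\le n$, equation (2) shows that each iteration multiplies $m_S(Z)-m_{S^c}(Z)$ by
$$\lambda_p=1+\frac h2\Big(\frac{N-p}{p-1+(N-p)\kappa}+\frac p{N-p-1+p\kappa}\Big).$$
This is the eigenvalue of the eigenvector $\mathbf 1_S-\pi(S)\mathbf 1$, and $\lambda_1=\lambda$. On $X_\emptyset$, the $t$-th iterate is $\eta^tQ$ with $\eta=1+(\alpha-1)N/(2n)>0$.

### D.1 An isolated record

Choose $s$ with $\|q_s\|=R$, and compare $X_{\{s\}}$ with $X_\emptyset$. The map $Z\mapsto Z_s-m_{\{s\}^c}(Z)$ has norm $\sqrt{N/n}$. On the difference of the two outputs it equals $(\lambda^t-\eta^t)\frac Nnq_s$. Direct calculation gives
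$$\lambda-\eta=\frac\alpha2\Big(\frac1\kappa-1\Big)+\frac{(1-\kappa)(n-1+\alpha)}{2n(n-1+\kappa)}\gtrsim1.$$
Since $\lambda\lesssim1$, for every $\alpha>0$ we get
$$\Delta_t\ge(\lambda-\eta)\lambda^{t-1}R\gtrsim\lambda^tR. \tag{19}$$
This settles the case $\alpha>\kappa$. At $\alpha=\kappa$ it gives $\Delta_t\gtrsim R$.

### D.2 The case $\alpha<\kappa$

For the same pair, let $\pi$ be the stationary vector of $X_{\{s\}}$. Then $\pi_s=\kappa/(n-1+2\kappa)$ and the other entries are equal. Hence
$$\|\pi\|_2\le n^{-1/2},\qquad\pi^\top Q=-\frac{(n-1)(1-\kappa)}{n(n-1+2\kappa)}\,q_s.$$
Applying $\pi^\top$ to the difference of the outputs gives $(1-\eta^t)\pi^\top Q$. Since $\eta\le(1+\alpha)/2<1$, we obtain $\Delta_t\gtrsim R/\sqrt n$. Also $0\le a^t-\lambda^t\le ta^{t-1}(a-\lambda)\lesssim1/n$. Together with (19),
$$\Delta_t\gtrsim a^tR+R/\sqrt n. \tag{20}$$

It remains to obtain the term $\rho^t\mu$. Take a set $S_0$ satisfying (5) with $|S_0|\le N/2$, and enlarge it uniformly at random to size $\lfloor N/2\rfloor$. In expectation, its row sum is multiplied by $\lceil N/2\rceil/(N-|S_0|)\ge\frac12$. So some $S$ of size $\lfloor N/2\rfloor$ has $z=\sum_{i\in S}q_i$ with $\|z\|\ge n\mu/4$.

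Pick $s\in S$, and compare $X_S$ with $X_{S\setminus\{s\}}$. In either dataset let $G$ be the cluster containing $s$. Each iteration multiplies deviations from the mean of $G$ by $A_{ss}-A_{sj}\in[0,a]$, where $j\in G\setminus\{s\}$. Since $\pi^\top Z^{(t)}$ is constant in $t$,
$$Z_s^{(t)}=\pi^\top Q+\pi(G^c)\,\lambda_{|G|}^t\big(m_G(Q)-m_{G^c}(Q)\big)+O(a^tR).$$
Both clusters have size $N/2+O(1)$, which gives the following estimates.

- We have $\pi_i=1/N+O(n^{-2})$. Hence $\pi^\top Q=O(R/n)$ and $\pi(G^c)=\frac12+O(1/n)$.
- We have $\lambda_{|G|}=\rho+O(1/n)$, and $\lambda_{|G|}\in[0,\rho]$ by Theorem 1. Hence $\lambda_{|G|}^t=\rho^t+O(1/n)$ uniformly in $t$.
- We have $m_G(Q)-m_{G^c}(Q)=\pm4z/N+O(R/n)$, with opposite signs for the two datasets.

Therefore $\Delta_t\ge4\rho^t\|z\|/N-O(a^tR+R/n)$. By (20) the error term is $O(\Delta_t)$, so $\Delta_t\gtrsim\rho^t\mu$.

### D.3 The case $\alpha=\kappa$

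Let $S$ attain $\xi$. A set and its complement have opposite row sums, so $p=|S|\le N/2$. Pick $s\notin S$, and let $G$ be the remaining $n-p$ records. In $X_S$ we have $C_{ij}=0$ between the clusters, so the mean over $S$ stays equal to $m_S(Q)$.

Now blank record $s$, and let $A,\pi,\tau$ refer to this neighbor. Every entry of column $s$ of $A$ is at least $(\kappa^{1/4}-\kappa)/(2n)$. Hence $\tau\le1-(\kappa^{1/4}-\kappa)/(2n)$.

The probability vector $v=(A^t)^\top\mathbf 1_S/p$ is constant on $S$ and on $G$ by symmetry, and $v_s\le1/(\kappa p)$ by (15). Degrees are constant on $S$, so
$$v(S)=\frac{\langle\mathbf 1_S,A^t\mathbf 1_S\rangle_D}{\|\mathbf 1_S\|_D^2}\le\pi(S)+(1-\pi(S))\tau^t.$$
Since $1-\pi(S)\ge\kappa/2$, the quantity $\omega=1-v(S)$ satisfies $\omega\gtrsim\min(1,t/n)$.

The means over $S$ of the two outputs differ by
$$m_S(Q)-v^\top Q=\omega\big(m_S(Q)-m_G(Q)\big)+O(R/p).$$
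Centering gives $m_S(Q)-m_G(Q)=(n\,m_S(Q)+q_s)/(n-p)$. The Frobenius distance between the outputs is at least $\sqrt p$ times the distance between these means, and $\sqrt p\,\|m_S(Q)\|=\xi$. Thus $\Delta_t\ge\omega\xi-O(R)$. Combining this with $\Delta_t\gtrsim R$ gives $\Delta_t\gtrsim R+\min(1,t/n)\,\xi$, which completes the proof of Theorem 3. ∎
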